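# Benefit or Harm? Sharp Limits on Directional Conclusions from Permutation Tests with External Data and Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation test that uses external data in its statistic controls false positives when the therapy has no effect at all, whatever the quality of those data. A rejection does not say whether the therapy helps or harms. We give an example in which the one-sided tests of Ren et al. (2025) reject with probability tending to one, although the therapy harms every patient and the working model is correct. We then determine how far the guarantee can be extended to directional conclusions. With binary outcomes and independent treatment assignments, the rejections of *every* level-$\alpha$ randomization test can be labelled "some patient is helped" or "some patient is harmed" so that each label is wrongly issued with probability at most $\sqrt\alpha/2$. The labelling is explicit and randomized, and the bound holds for all sample sizes, covariates and external data. Under 1:1 randomization the bound is attained when $\alpha$ is a power of $1/4$, and is within a factor $1+O(\sqrt\alpha)$ of optimal otherwise. Stratified trials of $n$ patients with binary outcomes have a threshold at stratum size $\sqrt n$. With much larger strata, and allocation fractions bounded away from zero and one, the bound holds asymptotically. With much smaller balanced strata, the permutation test can have power tending to one while no valid directional rule does better in the limit than ignoring the data. The same failure occurs for outcomes with three levels.

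## 1 Introduction

External data can inform the analysis of a randomized clinical trial, but they can also be biased. For a single one-sided comparison with a uniformly most powerful test, strict control of false positives leaves no power to gain from them (Kopp-Schneider et al., 2020). The situation changes when treatment effects vary across biomarker subgroups. Ren et al. (2025) introduced an external-data augmented permutation test (ED-PT), whose statistic is the marginal likelihood of the trial outcomes given the external data. It has exact level for arbitrary external data, and it maximizes Bayesian expected power among tests of their null hypothesis. Zhu et al. (2025) also use randomization inference to protect against biased external controls.

The hypothesis covered by these guarantees is that the therapy changes no outcome. The clinical question, and the one stated in the abstract of Ren et al. (2025), is whether the therapy *improves* the outcome in some subpopulation. For this question they propose two modified statistics, supported by simulations. Caughey et al. (2023), building on Rosenbaum (2002), proved that a randomization test remains valid under nonpositive effects if its statistic is suitably monotone. Statistics designed to detect interactions of unknown sign, or that borrow information through a regression model, need not be monotone. Directional errors have also been studied for particular procedures that combine coordinatewise tests (Shaffer, 1980; Finner, 1999; Heller and Solari, 2024), and Sudijono et al. (2026) study randomization tests under the different hypothesis of zero average effect. To our knowledge, no bound on directional errors covers arbitrary randomization tests.

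Here we ask whether every rejection can be given a direction, and at what error rate. One might expect the answer to deteriorate with the number of subgroups, because a test can pool many small effects of both signs. For binary outcomes and independent assignments it does not. Any test of level $4\alpha_+\alpha_-$ is the sum of a test for benefit of level $\alpha_+$ and a test for harm of level $\alpha_-$. In particular, rejections of the ED-PT at level $0.0025$ can always be converted into directional claims with error rates $0.025$. We show that no better general conversion exists, up to a factor that tends to one for small levels. We then locate the limits of the result in terms of the outcome and the design.

The construction combines two known ideas. One is to reveal the assignments sequentially while keeping all outcomes in view (Duan et al., 2022). The other is to track the conditional probability that a test will reject (Müller and Schäfer, 2004; Koning and van Meer, 2025). We sort the resulting multiplicative increments by direction, which factors the test into evidence of benefit and evidence of harm. All proofs are in the supplementary materials at the end of the paper.

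## 2 Method

### 2.1 Notation

A trial enrols $n$ patients with covariates $X$, assignments $A\in\{0,1\}^n$ and outcomes $Y$. The external data are $\mathcal D_E$. Except in Proposition 1, we condition on $(X,\mathcal D_E)$, and every procedure may depend on them in any way. Outcomes are binary, with 1 a response, unless stated otherwise.

A *table* $\omega$ lists the potential outcomes $y_i(0),y_i(1)$ of all patients. The assignments are drawn from a known design $P$, independently of the table, and $Y_i=y_i(A_i)$. Patient $i$ is *helped* if $y_i(1)>y_i(0)$, *harmed* if $y_i(1)<y_i(0)$, and *unaffected* otherwise. We consider three hypotheses:

$$H_0:\text{ all are unaffected},\qquad H_\le:\text{ nobody is helped},\qquad H_\ge:\text{ nobody is harmed}.$$

A test $\phi(a,y)\in[0,1]$ has level $\alpha$ if

$$\sum_aP(a)\phi(a,y)\le\alpha\quad\text{for every }y. \tag{1}$$

*Directional rules.* A directional rule is a pair of nonnegative functions $(\phi_+,\phi_-)$ with sum at most one. They are the probabilities of announcing "some patient is helped" and "some patient is harmed". The rule has levels $(\alpha_+,\alpha_-)$ if

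$$\mathbb E_\omega\phi_+\le\alpha_+\ \text{ for all }\omega\in H_\le,\qquad \mathbb E_\omega\phi_-\le\alpha_-\ \text{ for all }\omega\in H_\ge .$$

We take $\alpha_\pm\in(0,1/2]$. The rule *labels* a test $\phi$ if $\phi_++\phi_-=\phi$. It then makes a directional claim exactly when $\phi$ rejects.

These error bounds extend to random tables by averaging. In particular, suppose outcomes are conditionally independent with response probabilities $q(x,a)$, and $q(x,1)\le q(x,0)$ for all $x$. Setting $y_i(a)=\mathbb I\{U_i\le q(X_i,a)\}$ with independent uniform $U_i$ gives a table in $H_\le$. So $\phi_+$ is a valid test of the hypothesis that no subpopulation benefits.

*Working model.* A Bayesian working model $q_\theta$ with prior $\pi$ gives the marginal likelihood

$$m(a,y)=\int q_\theta(y\mid X,a)\,\pi(d\theta\mid\mathcal D_E).$$

The ED-PT rejects when $m(A,Y)$ is in the upper $\alpha$ tail of its values over permutations of $A$, randomizing at ties. It satisfies (1) for any exchangeable design. The Bayesian expected power is

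$$\mathrm{BEP}(\phi)=\sum_{a,y}P(a)\,m(a,y)\,\phi(a,y),$$

and the BEP of a directional rule is $\mathrm{BEP}(\phi_++\phi_-)$. The Neyman–Pearson lemma, applied for each $y$, shows that the largest BEP under (1) is attained by comparing $m(A,Y)$ with its distribution when $A$ is redrawn from $P$ (Lehmann and Stein, 1949; Ren et al., 2025).

Any distribution on tables is a working model, with $\theta=\omega$, provided that a covariate such as enrolment date distinguishes the patients. We use such models in Propositions 3 and 7.

### 2.2 The One-sided Statistics Do Not Control Directional Errors

Ren et al. (2025, Section 2.3) replace $m$ by one of two statistics. The first, $\tilde m_1$, is the posterior probability that some subgroup has a positive effect. The second, $\tilde m_2$, is the posterior mean of the positive part of the effect, averaged over the trial patients. We use their normal linear working model with one covariate:

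$$Y_i\sim N(\theta_0+\theta_1X_i+\theta_2A_i+\theta_3A_iX_i,\,1),\qquad Y_{E,i}\sim N(\theta_0+\theta_1X_{E,i},\,1),$$

with independent $N(0,\sigma^2)$ priors on the coefficients.

**Proposition 1.** *Fix $c\in\mathbb R$ and $d>0$. Let the trial patients be independent and identically distributed, with $X_i=\pm1$ equally likely, $A_i$ an independent fair coin, and*

$$\mathbb E(Y_i\mid X_i,A_i)=c+A_i(4X_i-5)d .$$

*Let the external data be an independent random sample of $2n$ controls with $X_{E,i}=0$ and mean $c+e$. Assume finite variances. If $e=0$ or $e=-2d$, then at any fixed level the permutation tests based on $\tilde m_1$ and $\tilde m_2$ reject with probability tending to one.*

The effects in the two subgroups are $-d$ and $-9d$. With normal errors of unit variance and $e=0$, the working model is correct, and additive effects harm every patient. The test rejects because permuting moves harmed patients into the control arm, which makes the permuted data look even less favourable than the observed data. With $e=-2d$ the posterior probability of benefit also tends to one.

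The example includes binary outcomes. For instance, take response rates of 0.50 under control, 0.49 and 0.41 under treatment, and 0.48 in the external data.

### 2.3 Labelling a Test with Binary Outcomes

Suppose that the $A_i$ are independent, with $p_i=P(A_i=1)\in(0,1)$.

**Proposition 2.** *With binary outcomes and independent assignments, every test of level $\alpha\le4\alpha_+\alpha_-$ has a labelling with levels $(\alpha_+,\alpha_-)$. Algorithm 1 computes it.*

---

**Algorithm 1.** Labelling a rejection.

*Input:* a test $\phi$ that has rejected, the data $(A,Y)$, and $\alpha_+,\alpha_-$.

1. Set $W_+=W_-=1$.
2. For $i=1,\dots,n$:
   - For $a=0,1$, let $u_a$ be the mean of $\phi(A_1,\dots,A_{i-1},a,A'_{i+1},\dots,A'_n;\,Y)$, where $A'$ is drawn from the design and $Y$ is held fixed.
   - Let $F=u_{A_i}/\{p_iu_1+(1-p_i)u_0\}$.
   - If $u_{Y_i}>u_{1-Y_i}$, multiply $W_+$ by $F$. Otherwise multiply $W_-$ by $F$.

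*Output:* "some patient is helped" with probability $\alpha_+W_+/(\alpha_+W_++\alpha_-W_-)$, and "some patient is harmed" otherwise.

---

Each factor $F$ is the return on a bet about $A_i$. A bet that a responder was treated, or that a non-responder was a control, cannot be favourable if nobody is helped. These bets make up $W_+$, and the opposite bets make up $W_-$. The factors telescope, so $W_+W_-\ge\phi/\alpha$. When the test rejects, at least one of the two products must therefore be large.

The procedure has four further properties, verified in Section SM2.

1. If the therapy harms nobody, the probability of claiming benefit is at least the power of $\phi$ minus $\alpha_-$. This holds whether or not the working model is correct.
2. If $\phi$ is non-randomized and $\alpha\le\alpha_+\alpha_-$, no randomization is needed. After a rejection, claim benefit if $W_+\ge1/\alpha_+$ and harm otherwise.
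3. The means $u_a$ may be estimated by simulation. If the probability of each claim is capped at $\alpha_\pm W_\pm$, the levels hold for any number of simulations.
4. If the prior allows only nonnegative effects, the BEP-optimal test has $W_-=1$. It is then a valid test of $H_\le$ at its own level $\alpha$.

The proposition also bounds the best achievable BEP. Let $\beta(\alpha)$ be the largest BEP of a level-$\alpha$ test. Let $\beta^{\rm dir}(\alpha_+,\alpha_-)$ be the largest BEP of a directional rule with those levels.

**Corollary 1.** *With binary outcomes and independent assignments, for every working model and all external data,*

$$\beta(4\alpha_+\alpha_-)\le\beta^{\rm dir}(\alpha_+,\alpha_-)\le\beta(\alpha_++\alpha_-).$$

The first inequality is Proposition 2. The second holds because $\phi_++\phi_-$ has level $\alpha_++\alpha_-$ under $H_0$.

### 2.4 A Matching Lower Bound

The square root in Proposition 2 cannot be avoided, even by a rule that knows the working model and is not required to agree with the ED-PT.

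**Proposition 3.** *Let the assignments be fair coin tosses, or completely randomized with $n/2$ treated. Fix integers $s,k\ge1$ and put $x=1-(1-2^{-k})^s$. For $n\ge2sk$ there is a working model with binary outcomes such that:*

*(i) the ED-PT at any fixed level $\alpha\ge x^2$ has BEP tending to one as $n\to\infty$;*

*(ii) every directional rule with levels $(\alpha_+,\alpha_-)$ has BEP at most $s\,2^{-k}(\alpha_++\alpha_-)/x^2$.*

For fair coin tosses and binary outcomes, let $\gamma(\alpha)$ be the smallest $\gamma$ such that, for all $n$, every level-$\alpha$ test has a labelling with levels $(\gamma,\gamma)$.

**Corollary 2.** *For $0<\alpha<1$,*

$$\frac{\alpha}{-2\log(1-\sqrt\alpha)}\le\gamma(\alpha)\le\frac{\sqrt\alpha}2 .$$

*The upper bound is attained when $\alpha=4^{-k}$, $k\ge1$. Both lower bounds hold even if only ED-PTs need to be labelled.*

| Level $\alpha$ of the test | Lower bound on $\gamma(\alpha)$ | Upper bound on $\gamma(\alpha)$ |
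|---|---|---|
| 0.05 | 0.0987 | 0.1119 |
| 0.01 | 0.0474 | 0.0500 |
| 0.0025 | 0.0243 | 0.0250 |

*Table 1: Worst-case error rate of the best labelling.*

### 2.5 Normally Distributed and Ordinal Outcomes

*Subgroups with exponential family outcomes.* A parametric model within subgroups can replace the assumptions of binary outcomes and independent assignments. Consider $K$ subgroups. Given $A$, let the outcomes be independent, with densities $\exp\{\eta_iy-\Psi(\eta_i)\}$ relative to a common measure, where $\eta_i=\mu_k+A_i\tau_k$ in subgroup $k$. This covers normal outcomes with known variance, as well as Poisson and Bernoulli outcomes. Let $G$ record the number treated and the sum of the outcomes in each subgroup.

**Proposition 4.** *In this model, suppose that $\mathbb E(\phi\mid G)\le\alpha\le4\alpha_+\alpha_-$ when $\tau=0$. Then $\phi=\phi_++\phi_-$ with $\phi_\pm\ge0$, where $\mathbb E\phi_+\le\alpha_+$ whenever all $\tau_k\le0$, and $\mathbb E\phi_-\le\alpha_-$ whenever all $\tau_k\ge0$. The condition on $\phi$ holds for any level-$\alpha$ test that permutes within subgroups, if the design is invariant under such permutations.*

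The exponent $1/2$ is already necessary for the simplest crossover interaction. Take two subgroups with normal outcomes, fixed arm sizes, and standardized treatment contrasts with means $\xi$ and $-\xi$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$. The $z$-test based on the difference of the contrasts has power $\Phi(\sqrt2\,\xi-z_\alpha)$.

Now compare this alternative with the parameter that sets one contrast to zero and preserves both subgroup means. By the Neyman–Pearson lemma, a directional rule with levels $(\gamma,\gamma)$ has power at most $2\Phi(\xi-z_\gamma)$. Let $\gamma=\alpha^\rho$ and $\xi^2=2\rho'\log(1/\alpha)$, with $1/2<\rho'<\rho$. As $\alpha\to0$, the first power tends to one and the second to zero.

*Ordinal outcomes.* Without a parametric model, the result is specific to two outcome levels.

**Proposition 5.** *Let outcomes take values in $\{0,1,2\}$ and let the assignments be fair coin tosses. There are working models without covariates, in which nobody is harmed, such that the ED-PT at any fixed level has BEP tending to one. Yet every directional rule with levels $(\alpha_+,\alpha_-)$ has BEP at most $\alpha_++\alpha_-+2n^{-1/4}$.*

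A rule that ignores the data has BEP $\alpha_++\alpha_-$.

## 3 Stratified Trials

We return to binary outcomes and arbitrary tables. Many trials fix the number treated in each stratum or block, and randomize completely within strata and independently across them. The outcome of a harmed patient reveals that patient's assignment, and now also carries information about the assignments of others. This invalidates the argument behind Algorithm 1. Whether the conclusion survives depends on the stratum size.

**Proposition 6.** *Suppose that outcomes are binary, that every stratum has at least $b$ patients, and that the treated fraction $p$ of each stratum satisfies $p(1-p)\ge v>0$. For any $0<t<vb/4$, every test of level $\alpha\le4\alpha_+\alpha_-$ has a labelling with levels*

$$\frac{\alpha_\pm}{1-4t/(vb)}+\exp(-2t^2/n).$$

If $v$ is fixed and $b/\sqrt n\to\infty$, the choice $t=(b\sqrt n)^{1/2}$ gives levels $\alpha_\pm+o(1)$, uniformly over tests. For complete randomization, $b=n$, and $t=(n\log n)^{1/2}$ gives an excess of order $(\log n/n)^{1/2}$. The condition on $b$ has the right order.

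**Proposition 7.** *Consider $n/b$ strata of even size $b$, each with $b/2$ treated patients, and suppose that $b/\sqrt n\to0$. There are working models with binary outcomes, in which nobody is harmed, and levels $\alpha_n\to0$, such that:*

*(i) the level-$\alpha_n$ test that ranks within-stratum permutations by $m$ has BEP tending to one;*

*(ii) every directional rule with levels $(\alpha_+,\alpha_-)$ has BEP at most $\alpha_++\alpha_-+o(1)$, uniformly over rules.*

The proposition includes matched pairs and permuted blocks of any fixed even size. In a balanced stratum, an excess of treated patients in one half is the same event as an excess of controls in the other half. When almost everyone responds, the data can show that this event is associated with response. They cannot show whether the therapy helps the first half or harms the second.

The patients within a stratum are not independent and identically distributed in this example. If they were, Proposition 4 would apply.

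## 4 Discussion

For binary outcomes and independent assignments, the optimal test of no effect can be turned into a directional procedure. The price is to test at level $4\alpha_+\alpha_-$, whatever the number of biomarkers and the bias of the external data. The lower bounds show that this price is essentially exact in the worst case. They also show that no such price exists for three-level outcomes or for small blocks, unless the model is restricted.

A claim of benefit means that at least one patient is helped. It does not identify a subgroup, and it does not exclude harm to others. For a particular working model, the best directional rule may be much more powerful than the lower bound in Corollary 1.

Proposition 6 is less practical than Proposition 2. Its labelling is the solution of a large linear program, and its error bound is uninformative for a trial of 150 patients, the size used in the glioblastoma analyses of Ren et al. (2025). We have not determined the best error rate when the stratum size is a constant multiple of $\sqrt n$.

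## Supplementary materials

For a distribution $w$ on tables, let $m_w(a,y)$ be the probability under $w$ that assignment $a$ produces outcomes $y$. We write $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. This quantity is subadditive over independent components, and total variation distance is at most $d_H$.

### SM1 Proof of Proposition 1

We treat together the observed assignment and a uniformly random permutation of it. In both cases the posterior is normal, and the Gram matrix divided by $n$ converges in probability to the same invertible limit. The posterior mean therefore converges to the limiting least squares fit.

This fit reproduces the two cell means of the treated arm. For controls, the slope is half the difference between the two trial cell means. The intercept is $\{\bar c+4(c+e)\}/5$, where $\bar c$ is the average of those two means. The posterior variance of either subgroup effect, multiplied by $n$, converges to $4+2/5+2=6.4$.

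For the observed assignment, both control cell means tend to $c$. The fitted effects at $X=1$ and $X=-1$ tend to

$$-d-0.8e\quad\text{and}\quad-9d-0.8e .$$

After permutation, each arm is a simple random sample of the trial patients. Its cell means tend to $c-d/2$ and $c-9d/2$, so $\bar c\to c-5d/2$. Both fitted effects tend to

$$0.8\{\bar c-(c+e)\}\to-2d-0.8e .$$

If $e=-2d$, the observed effects tend to $(0.6d,-7.4d)$ and the permuted effects to $(-0.4d,-0.4d)$. Thus $(\tilde m_1,\tilde m_2)$ tends to $(1,0.3d)$ for the observed data and to $(0,0)$ after permutation.

If $e=0$, the larger effect tends to $-d$ for the observed data and to $-2d$ after permutation. Let $T_n$ be normal with mean tending to $-\mu<0$ and variance $(6.4+o(1))/n$. Then $n^{-1}\log\Pr(T_n>0)$ and $n^{-1}\log\mathbb E(T_n)_+$ both tend to $-\mu^2/12.8$. Hence, for $j=1,2$, the quantity $n^{-1}\log\tilde m_j$ tends to $-d^2/12.8$ for the observed data and to $-4d^2/12.8$ after permutation.

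In both cases the permuted statistic is strictly smaller than the observed one with probability tending to one. The permutation $p$-value is the conditional probability of the complementary event, so it tends to zero in probability. $\square$

### SM2 Proof of Proposition 2

**Lemma SM1.** *Let $Z=(Z_1,Z_2,\dots)$ be a finite or infinite binary sequence with law $P_0$, and let $c_i=P_0(Z_i=1\mid Z_{<i})$. Let $\phi(Z)\in[0,1]$ satisfy $\mathbb E_0\phi\le\alpha\le4\alpha_+\alpha_-$. Then $\phi=\phi_++\phi_-$ with $\phi_\pm\ge0$, and for every $Q\ll P_0$:*

- *if $Q(Z_i=1\mid Z_{<i})\le c_i$ for all $i$, then $\mathbb E_Q\phi_+\le\alpha_+$;*
- *if $Q(Z_i=1\mid Z_{<i})\ge c_i$ for all $i$, then $\mathbb E_Q\phi_-\le\alpha_-$.*

*Proof.* We may assume $\mathbb E_0\phi>0$. Put $M_i=\mathbb E_0(\phi\mid Z_{\le i})$. Since $Z_i$ is binary,

$$M_i=M_{i-1}F_i,\qquad F_i=1+\lambda_i(Z_i-c_i)\ge0 .$$

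Here $\lambda_i$ is the difference between the values of $M_i$ at $Z_i=1$ and $Z_i=0$, divided by $M_{i-1}$. We set $\lambda_i=0$ if $M_{i-1}=0$ or $c_i\in\{0,1\}$. Note that $\lambda_i$ depends only on $Z_{<i}$. Define

$$W_+=\prod_{i:\lambda_i>0}F_i,\qquad W_-=\prod_{i:\lambda_i<0}F_i .$$

The partial products are nonnegative $P_0$-martingales, so they converge almost surely to finite limits. Also $M_i\to\phi$. Therefore

$$W_+W_-=\phi/M_0\ge\phi/\alpha. \tag{S1}$$

Under a law $Q$ of the first kind, $\mathbb E_Q(F_i\mid Z_{<i})\le1$ whenever $\lambda_i>0$. The partial products of $W_+$ form a $Q$-supermartingale, and Fatou's lemma gives $\mathbb E_QW_+\le1$. In the same way, $\mathbb E_QW_-\le1$ under a law of the second kind.

On $\{\phi>0\}$, set

$$\phi_\pm=\phi\,\frac{\alpha_\pm W_\pm}{\alpha_+W_++\alpha_-W_-},$$

and set $\phi_\pm=0$ elsewhere. On $P_0$-null sets the split is arbitrary. By (S1), the denominator is at least

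$$2(\alpha_+\alpha_-W_+W_-)^{1/2}\ge\sqrt\phi\ge\phi .$$

So $\phi_\pm\le\alpha_\pm W_\pm$, and the conclusion follows. $\square$

To prove the proposition, fix $y$ and let $Z_i=\mathbb I(A_i=y_i)$. Under the design the $Z_i$ are independent, with $c_i=P(A_i=y_i)$. By (1), the lemma applies to $\phi(\cdot,y)$, and its construction is Algorithm 1.

Take a table in $H_\le$, and let $I$ be its set of harmed patients. Patients outside $I$ have constant outcomes, and $Y_i=1-A_i$ for $i\in I$. If the event $\{Y=y\}$ is possible, it therefore equals $\{Z_i=0\text{ for all }i\in I\}$. Conditionally on it, the $Z_i$ are independent, with success probability $0$ on $I$ and $c_i$ elsewhere. The lemma gives $\mathbb E_\omega(\phi_+\mid Y=y)\le\alpha_+$.

For a table in $H_\ge$, the conditioning sets $Z_i=1$ for the helped patients. The bound for $\phi_-$ follows in the same way. $\square$

*The four properties.* Property 1 follows from $\phi_+=\phi-\phi_-$.

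For Property 2, a rejection with $W_+<1/\alpha_+$ has $W_->1/\alpha_-$ by (S1). Markov's inequality then bounds both error rates.

For Property 3, condition on the simulation draws, and set $F=1$ when both estimates vanish. The estimated factors still have the form $1+\lambda_i(Z_i-c_i)\ge0$, with $\lambda_i$ determined by $y$ and $Z_{<i}$. So $\mathbb E W_+\le1$ under $H_\le$ and $\mathbb E W_-\le1$ under $H_\ge$.

For Property 4, nonnegative effects make each factor $q_\theta(y_i\mid X_i,a_i)$ of the likelihood nondecreasing in $Z_i$ for fixed $y$. The same then holds for $m$ and for the optimal test. All $\lambda_i$ are nonnegative, so $W_-=1$ and $\phi=M_0W_+\le\alpha W_+$.

### SM3 Proofs of Proposition 3 and Corollary 2

Divide the first $N=2sk$ patients into two groups, each made of $s$ sets of size $k$. Let $R\subset\{0,1\}^N$ contain the vectors that are all ones on some set of the first group and all zeros on some set of the second. Then $|R|=2^Nx^2$. Each of the two conditions is a "tribes" event of Ben-Or and Linial (1990).

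The working model draws $z$ uniformly from $R$. Patient $i\le N$ is helped if $z_i=1$ and harmed if $z_i=0$. The remaining patients never respond. For $y$ that vanishes beyond coordinate $N$,

$$m(a,y)=2^{-N}x^{-2}\,\mathbb I\big\{(\mathbb I(a_i=y_i))_{i\le N}\in R\big\},$$

and $m=0$ for other $y$.

(i) Under the working model, the observed $m$ takes its maximal value. The ED-PT rejects with probability $\min(1,\alpha/r_n)$, where $r_n$ is the fraction of permutations with $m>0$. The treated fraction tends to $1/2$, so the first $N$ coordinates of a permuted assignment are asymptotically independent fair coins. Thus $r_n\to x^2$ in probability, which proves (i).

(ii) Define a distribution $w$ on $H_\le$ as follows. Choose one set of the second group uniformly, and let its patients be harmed. Let the other patients among the first $N$ be unaffected, with independent fair-coin outcomes. The remaining patients never respond.

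Wherever $m>0$, we have $m_w\ge s^{-1}2^{-(N-k)}$. Hence $m\le s2^{-k}x^{-2}m_w$ everywhere, and

$$\mathrm{BEP}(\phi_+)\le s2^{-k}x^{-2}\alpha_+ .$$

Making a random set of the first group helped gives the same bound for $\phi_-$, with $\alpha_-$ in place of $\alpha_+$. $\square$

The upper bound in Corollary 2 is Proposition 2. For the lower bound, a labelling of the ED-PT has the same BEP as the ED-PT. So (i) and (ii) give

$$\gamma(\alpha)\ge\frac{x^2}{2s2^{-k}}\qquad\text{whenever }x^2\le\alpha .$$

For $\alpha=4^{-k}$, take $s=1$. For general $\alpha$, take $s=\lfloor\log(1-\sqrt\alpha)/\log(1-2^{-k})\rfloor$ and let $k\to\infty$. Then $x\le\sqrt\alpha$, $x\to\sqrt\alpha$ and $s2^{-k}\to-\log(1-\sqrt\alpha)$. $\square$

### SM4 Proof of Proposition 4

Let $T_k$ be the sum of the treated outcomes in subgroup $k$. By the factorization criterion, $(G,T)$ is sufficient, so $\bar\phi=\mathbb E(\phi\mid G,T)$ does not depend on the parameters. Given $G$, the $T_k$ are independent, with laws proportional to $e^{\tau_kt}P_k(dt)$. Here $P_k$ is the conditional law at $\tau=0$, which does not depend on $\mu$.

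Condition on $G$. Map each $T_k$ into $(0,1)$ by a fixed increasing bijection, and interleave the binary digits of the $K$ images into one sequence $Z$. Earlier digits restrict each $T_k$ to an interval. The next digit indicates whether one of them lies in the upper part of its interval.

Tilting by $e^{\tau_kt}$ does not increase this conditional probability if $\tau_k\le0$, and does not decrease it if $\tau_k\ge0$. Lemma SM1 therefore gives $\bar\phi=\bar\phi_++\bar\phi_-$ with the required conditional error bounds. Put $\phi_\pm=\phi\,\bar\phi_\pm/\bar\phi$ where $\bar\phi>0$. Elsewhere $\phi=0$ almost surely. Then $\mathbb E\phi_\pm=\mathbb E\bar\phi_\pm$.

Finally, when $\tau=0$, a within-subgroup permutation test has level $\alpha$ conditionally on $Y$ and the treated counts. It therefore has level $\alpha$ conditionally on $G$. $\square$

### SM5 Proof of Proposition 5

Let $\epsilon=n^{-3/4}$ and $n\ge3$. Patients are independent, and control outcomes have probabilities $(1/2,0,1/2)$ on $\{0,1,2\}$. In the working model, the therapy moves mass $\epsilon$ from 0 to 1, so nobody is harmed. In a comparison model it moves mass $\epsilon$ from 2 to 1, so nobody is helped.

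The two laws of a treated outcome satisfy

$$d_H^2=2\big(\sqrt{1/2}-\sqrt{1/2-\epsilon}\big)^2\le4\epsilon^2 .$$

The two laws of the trial data are therefore within $2\sqrt n\,\epsilon=2n^{-1/4}$ in total variation. Hence $\mathrm{BEP}(\phi_+)\le\alpha_++2n^{-1/4}$, while $\mathrm{BEP}(\phi_-)\le\alpha_-$.

The number $M$ of outcomes equal to 1 tends to infinity in probability. A permutation has $m>0$ only if it treats all $M$ of these patients. The $p$-value of the ED-PT is thus at most $(\sum_iA_i/n)^M$, which tends to zero in probability. $\square$

### SM6 Proof of Proposition 6

Put $h=2t/v$, so that $2h<b$, and let $\kappa=(1-2h/b)^{-2}$. Let $p_i$ be the treated fraction in the stratum of patient $i$. Let $\bar P$ be the independent design with the same probabilities $p_i$. We first handle tables with at most $h$ affected patients, and then the others.

*Step (i): small sets of assignments.* We claim that, for any set $S$ with $|S|\le2h$,

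$$P(A_S=a_S)\le\kappa\,\bar P(A_S=a_S). \tag{S2}$$

This is a comparison of sampling with and without replacement, in the spirit of Diaconis and Freedman (1980).

Consider a stratum of size $N$, with $N_1$ treated patients and $N_0$ controls. Suppose that $a_S$ specifies $d_1\le N_1$ treated patients and $d_0\le N_0$ controls in it; otherwise the left side of (S2) vanishes. Put $d=d_0+d_1<N$. With $\ell(u)=-\log(1-u)$, the logarithm of the ratio of the two probabilities in this stratum is

$$\sum_{j=0}^{d-1}\ell(j/N)-\sum_{j=0}^{d_1-1}\ell(j/N_1)-\sum_{j=0}^{d_0-1}\ell(j/N_0).$$

The function $\Lambda(u)=\int_0^u\ell$ is increasing and convex. The first sum is at most $N\Lambda(d/N)$. The other two add up to at least

$$N_1\Lambda\Big(\frac{(d_1-1)_+}{N_1}\Big)+N_0\Lambda\Big(\frac{(d_0-1)_+}{N_0}\Big)\ge N\Lambda\Big(\frac{(d-2)_+}{N}\Big).$$

The log ratio is therefore at most $2\ell(d/N)\le2\ell(d/b)$. Multiplying over strata, and using $\prod_j(1-u_j)\ge1-\sum_ju_j$, proves (S2).

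*Step (ii): an overlap bound.* Let $w$ and $w'$ be distributions on tables in $H_\le$ and $H_\ge$, respectively, with at most $h$ affected patients. Define the probability mass function $\bar m_w(y)=\sum_a\bar P(a)m_w(a,y)$, and define $\bar m_{w'}$ likewise. We claim that, for every $y$,

$$\sum_aP(a)\,m_w(a,y)\,m_{w'}(a,y)\le\kappa\,\bar m_w(y)\,\bar m_{w'}(y). \tag{S3}$$

For an independent design and $\kappa=1$, this is an instance of the inequality of Harris (1960).

Both sides are bilinear in $(w,w')$, so it suffices to consider two single tables, each compatible with $y$. Let $I$ be the harmed set of the first and $I'$ the helped set of the second. The left side is

$$P(A_I=1-y_I,\ A_{I'}=y_{I'}).$$

It vanishes if $I$ and $I'$ intersect. Otherwise (S2) and independence under $\bar P$ give (S3).

Now apply the Cauchy–Schwarz inequality, first in $a$ and then in $y$. Using (1), (S3) and $\phi^2\le\phi$, we obtain

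$$\sum_{y,a}P\,\phi\,\sqrt{m_wm_{w'}}\le\sum_y\sqrt{\alpha\kappa\,\bar m_w(y)\bar m_{w'}(y)}\le\sqrt{\alpha\kappa}. \tag{S4}$$

*Step (iii): labelling when few patients are affected.* Consider the following game. One player chooses a function $\psi$ with $0\le\psi\le\phi$. The other chooses a table with at most $h$ affected patients, either from $H_\le$, with payoff $\mathbb E_\omega\psi/\alpha_+$, or from $H_\ge$, with payoff $\mathbb E_\omega(\phi-\psi)/\alpha_-$.

A mixed strategy of the second player consists of a weight $\lambda\in[0,1]$ and distributions $w,w'$ as in Step (ii). Minimizing the expected payoff pointwise over $\psi$ gives

$$\sum_{y,a}P\,\phi\,\min\Big\{\frac{\lambda m_w}{\alpha_+},\frac{(1-\lambda)m_{w'}}{\alpha_-}\Big\}\le\Big\{\frac{\lambda(1-\lambda)}{\alpha_+\alpha_-}\Big\}^{1/2}\sqrt{\alpha\kappa}\le\sqrt\kappa,$$

by (S4). The payoff is affine in each strategy, and both strategy sets are finite-dimensional, compact and convex. By the minimax theorem, there is a single $\psi$ such that

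$$\mathbb E_\omega\psi\le\sqrt\kappa\,\alpha_+\ \text{ on }H_\le,\qquad\mathbb E_\omega(\phi-\psi)\le\sqrt\kappa\,\alpha_-\ \text{ on }H_\ge,$$

for all tables with at most $h$ affected patients.

*Step (iv): all tables.* Let $C=\sum_i(A_i-p_i)(Y_i-1/2)$, and define

$$\phi_+=\phi\,\mathbb I(C>t)+\psi\,\mathbb I(|C|\le t),\qquad\phi_-=\phi-\phi_+ .$$

For a table in $H_\le$ with harmed set $I$,

$$C=-\sum_{i\in I}p_i(1-p_i)+\Delta,\qquad\Delta=\sum_ir_i(A_i-p_i),$$

where $r_i=p_i-1/2$ on $I$ and $r_i=y_i(0)-1/2$ elsewhere. Thus $|r_i|\le1/2$.

By Hoeffding (1963, Theorem 4), the moment generating function of a sum sampled without replacement is at most that of the corresponding sum sampled with replacement. Applying this in each stratum gives $\mathbb Ee^{u\Delta}\le e^{u^2n/8}$. Hence $\Pr(\Delta\ge t)\le e^{-2t^2/n}$.

If $|I|\le h$, then $C\le\Delta$ gives

$$\mathbb E_\omega\phi_+\le e^{-2t^2/n}+\sqrt\kappa\,\alpha_+ .$$

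If $|I|>h$, then $C\le\Delta-2t$, and

$$\mathbb E_\omega\phi_+\le\Pr(C\ge-t)\le e^{-2t^2/n}.$$

The argument for $\phi_-$ is symmetric. Finally, $\sqrt\kappa=\{1-4t/(vb)\}^{-1}$. $\square$

### SM7 Proof of Proposition 7

Put

$$\delta=b^2/n,\qquad\epsilon=\delta^{7/8},\qquad f=\lfloor\delta^{1/2}b\rfloor .$$

There are $K=b/\delta$ strata. Take $n$ large enough that $\delta\le1/4$. Then $\epsilon\le1/2$ and $f\le b/2$.

*The two models.* Split each stratum into fixed halves $T$ and $T'$. The working model generates the strata independently, as follows.

- With probability $1-\epsilon$, a uniformly chosen set of $f+1$ patients never respond, and the others always respond.
- With probability $\epsilon$, a uniformly chosen patient in $T$ is helped. A uniformly chosen set of $f$ other patients never respond, and the rest always respond.

The comparison model is the same, except that the special patient is chosen in $T'$ and is harmed. The working model is supported on $H_\ge$ and the comparison model on $H_\le$.

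The data from one stratum are its assignment $a$ and its set $F$ of non-responders, which has size $f$ or $f+1$. Let $U_j$ be the law under which $a$ follows the design and $F$ is an independent uniform set of size $j$. Use the subscript $+$ for the working model and $-$ for the comparison model. Summing over the identity of the special patient shows that the two laws are

$$\epsilon\,g_\pm\,dU_f+(1-\epsilon+\epsilon\,g'_\pm)\,dU_{f+1},$$

where $g_\pm=2u_\pm/(b-f)$ and

$$u_+=\sum_{i\in T\setminus F}a_i,\qquad u_-=\sum_{i\in T'\setminus F}(1-a_i),$$

$$g'_+=\frac2{f+1}\sum_{i\in F\cap T}(1-a_i),\qquad g'_-=\frac2{f+1}\sum_{i\in F\cap T'}a_i .$$

Let $N=\sum_{i\in T}a_i$. Because the stratum is balanced, $N$ is also the number of controls in $T'$.

*Proof of (ii).* Under $U_f$ and given $a$, both $u_\pm$ vanish if $N=0$. Otherwise each is hypergeometric, with mean $\bar u=N(b-f)/b$ and variance

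$$\bar u\,\frac fb\,\frac{b-N}{b-1}\le\bar u\,\frac fb .$$

Since $(\sqrt u-\sqrt{\bar u})^2\le(u-\bar u)^2/\bar u$, we have $\mathbb E(\sqrt{u_+}-\sqrt{u_-})^2\le4f/b$. Therefore

$$\int(\sqrt{g_+}-\sqrt{g_-})^2\,dU_f\le\frac{16f}{b^2}.$$

Under $U_{f+1}$ and given $a$, the quantity $(f+1)(g'_+-g'_-)/2$ is a sum of $f+1$ draws without replacement from numbers in $\{-1,0,1\}$. These numbers have mean zero, because $T$ has as many controls as $T'$ has treated patients. So $\int(g'_+-g'_-)^2\,dU_{f+1}\le4/(f+1)$.

Both densities with respect to $U_{f+1}$ are at least $1-\epsilon\ge1/2$. This part therefore contributes at most $2\epsilon^2/(f+1)$ to $d_H^2$. For the whole trial,

$$d_H^2\le K\Big(\frac{16\epsilon f}{b^2}+\frac{2\epsilon^2}{f+1}\Big)\le16\delta^{3/8}+2\delta^{1/4}\longrightarrow0 .$$

Consequently $\mathrm{BEP}(\phi_+)\le\alpha_++d_H$ and $\mathrm{BEP}(\phi_-)\le\alpha_-$, which proves (ii).

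*Proof of (i).* The test based on $m$ maximizes BEP under (1), so it suffices to exhibit one powerful test.

Let $M$ be the number of strata with exactly $f$ non-responders. Let $V$ be the sum of $N-b/4$ over these strata, and put $L=K\epsilon/2=b\delta^{-1/8}/2$. Reject when

$$M\ge L/2\quad\text{and}\quad V\ge M/8 .$$

Under the design, $N$ has mean $b/4$ and variance $b^2/\{16(b-1)\}\le b/8$. For any fixed $y$ with $M\ge L/2$, Chebyshev's inequality bounds the rejection probability by $8b/M\le32\delta^{1/8}$. The test thus has level $\alpha_n=32\delta^{1/8}$.

Under the working model, $M$ is binomial with mean $L$, so

$$\Pr(M<L/2)\le4/L\le4\delta^{1/8}.$$

Condition on which strata have $f$ non-responders. Averaging $g_+$ over $F$ shows that their assignments are independent, each with density $4N/b\le2$ relative to the design. Each term $N-b/4$ then has mean

$$\frac4b\cdot\frac{b^2}{16(b-1)}\ge\frac14$$

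and second moment at most $b/4$. When $M\ge L/2$, Chebyshev's inequality gives

$$\Pr(V<M/8\mid M)\le16b/M\le64\delta^{1/8}.$$

The BEP is therefore at least $1-68\delta^{1/8}$, which tends to one. $\square$
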